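\documentclass[letterpaper,twocolumn,10pt,unpublished]{quantumarticle}
\pdfoutput=1
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\Hb}{\mathbf{H}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Knowing less than nothing with a single channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conditional entropy measures what remains to be learned about one system by someone who holds another. Gour, Wilde, Brandsen, and Geng showed that it must be negative for some quantum states. They considered functions of finite-dimensional bipartite states that are monotone under conditional majorization, additive on tensor products, and equal to one on a uniform qubit. Every such function is at least the conditional min-entropy, and both equal $-\log_2 k$ on a maximally entangled state of Schmidt rank~$k$. Their proof constructs three channels, treats the two signs of the min-entropy separately, and rests on a prior evaluation of the entropy of every uniform state. Here we prove the full theorem from one test-and-prepare channel, applied once, with no case distinction and no preliminary facts about entropy. The idea is to compare two arbitrary bipartite states with each other. The resulting inequality contains both the min-entropy bound and the max-entropy bound of Ji, Gour, and Wilde, and these bounds meet on maximally entangled states.
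\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Classical side information can at best remove all uncertainty about a system. Quantum side information appears to do more: the von Neumann conditional entropy of a maximally entangled pair is negative~\cite{CA97}, and state merging gives this sign an operational meaning~\cite{HOW05}. It is natural to ask whether the sign belongs to one formula or to the concept of conditional entropy itself.

Brandsen, Geng, Wilde, and Gour~\cite{BGWG21} approached this question through two postulates, monotonicity and additivity. They showed that, once the unit is fixed, the postulates force the value $-\log_2 k$ on a maximally entangled state of Schmidt rank~$k$. Gour, Wilde, Brandsen, and Geng~\cite{GWBG24} then proved the theorem that concerns us: every normalized conditional entropy is at least the conditional min-entropy of Renner~\cite{Renner05}, with equality on maximally entangled states. See~\cite{Gour25,RRBLT26} for accounts of the axiomatic approach.

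The proof in~\cite[Appendix~E]{GWBG24} has three parts, each with its own channel. The first treats states of non-negative min-entropy, the second treats states of negative min-entropy, and the third treats the maximally entangled state. Each of the first two rounds a dimension to an integer and removes the error by regularization. The proof also draws on several earlier facts, among them that every normalized entropy equals $\log_2 d$ on the uniform state of dimension~$d$. That fact needs a limiting argument of its own~\cite[Lemma~3]{GT21}.

A second route is due to Ji, Gour, and Wilde~\cite{JGW25}. They determined the one-shot work costs of preparing and of erasing a state in the presence of quantum side information, and deduced that a conditional max-entropy is the largest conditional entropy. That route uses a separate channel for each of the two tasks, and it measures work with batteries of arbitrary dimension.

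\subsection{Summary of results}

We give a self-contained proof of the theorem of~\cite{GWBG24}, under the same hypotheses and with the same conclusion. It follows from a single inequality (Theorem~\ref{thm:compare}): for every normalized conditional entropy $\Hb$ and any two finite-dimensional bipartite states $\rho$ and $\sigma$,
\begin{equation}
\Hb(\rho)-H_{\max}(\rho)\leq \Hb(\sigma)-H_{\min}(\sigma).
\label{eq:intro}
\end{equation}
Here $H_{\max}$ is the order-zero conditional max-entropy. Putting a uniform qubit on either side gives $H_{\min}\leq\Hb\leq H_{\max}$, and the two ends agree on maximally entangled states.

The simplification comes from allowing both states to be arbitrary. In~\cite{GWBG24}, each channel has, at one end, a state that is uniform on its support and carries no side information. The rank of that state must be an integer, which causes the rounding. It must be at least one, which causes the distinction between signs. Its entropy must also be known in advance. When two bipartite states are compared directly, the rank is replaced by an arbitrary positive real number, and these three difficulties disappear together.

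What remains is one channel and one approximation of a real number by rationals. We do not use the additivity of $H_{\min}$, a dimension bound for it, or the invariance of $\Hb$ under local isometries. Nor do we use any value of $\Hb$ other than its normalization; the values on pure and uniform states are consequences of~\eqref{eq:intro}. The whole proof consists of Appendix~\ref{app:proof} and the short deduction in Section~\ref{sec:main}.

Our contribution is this proof. The two bounds are due to~\cite{GWBG24} and~\cite{JGW25}, and the tools are also known. Our channel adapts the test-and-prepare channel that converts one pair of states into another when the min-relative entropy of the first pair is at least the max-relative entropy of the second~\cite[Section~3.1]{BST19} (see also~\cite{BG17,WW19}). The three channels of~\cite{GWBG24} have this form, and ours can be viewed as the erasure and preparation of~\cite{JGW25} carried out in one step, with no battery in between. Measuring an additive monotone against copies of a reference state is the method of~\cite{LY99}, and it is applied to entropies and relative entropies in~\cite{GT21,GT20}.

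\subsection{Notation}

All systems are finite dimensional, and $|A|$ is the dimension of $A$. Alice holds the systems $A$, $A'$, $A''$, and Bob holds the conditioning systems $B$, $B'$, which may have dimension one. We write $\rho_B\coloneqq\Tr_A[\rho_{AB}]$, and $P^\rho$ denotes the projection onto the support of $\rho_{AB}$. The symbol $\ub\coloneqq I/2$ always means the uniform state of one qubit held by Alice, with a trivial conditioning system. In a tensor product of bipartite states, each party holds all of his or her factors. We abbreviate $\Hb(A|B)_\rho$ to $\Hb(\rho)$, and similarly for other entropies.

\section{Conditional majorization and entropy}

\subsection{Conditional majorization}

We first recall the framework of~\cite{GWBG24}. A channel that cannot reduce Bob's uncertainty should keep Alice's system uniform whenever it starts out uniform and independent of his. It should also send him no information from her.

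Accordingly, a channel $\mathcal{N}_{AB\to AB'}$ is \emph{conditionally unital} if to each state $\beta_B$ there corresponds a state $\beta'_{B'}$ with
\begin{equation}
\mathcal{N}(I_A\otimes\beta_B)=I_A\otimes\beta'_{B'}.
\end{equation}
It is \emph{semi-causal} if
\begin{equation}
\Tr_A\circ\,\mathcal{N}\circ\mathcal{M}_A=\Tr_A\circ\,\mathcal{N}
\end{equation}
for all channels $\mathcal{M}_A$ on Alice's system. A channel with both properties is \emph{conditionally mixing}.

\begin{definition}[Conditional majorization]
We write $\rho_{AB}\succ\sigma_{A'B'}$ if $A$ and $A'$ can be embedded isometrically in a common system $A''$ so that some conditionally mixing channel $\mathcal{N}_{A''B\to A''B'}$ takes the embedded $\rho$ to the embedded $\sigma$.
\end{definition}

\subsection{Conditional entropy}

\begin{definition}[Conditional entropy]
A normalized conditional entropy is a real-valued function $\Hb$ on bipartite states of all finite dimensions with the following properties:
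\begin{enumerate}
\item Monotonicity: if $\rho\succ\sigma$, then $\Hb(\rho)\leq\Hb(\sigma)$.
\item Additivity: $\Hb(\rho\otimes\sigma)=\Hb(\rho)+\Hb(\sigma)$.
\item Normalization: $\Hb(\ub)=1$.
\end{enumerate}
\end{definition}

The third property is the choice of units made in~\cite{GWBG24}. It can be arranged by rescaling whenever $\Hb$ has the first two properties and is nonzero on some state with $|B|=1$ (see Appendix~\ref{app:norm}).

\section{Main result: Negativity from a single inequality}
\label{sec:main}

The conditional min- and max-entropies are
\begin{align}
H_{\min}(\rho)&\coloneqq\max\{t: 2^t\rho_{AB}\leq I_A\otimes\rho_B\},
\label{eq:hmin}\\
H_{\max}(\rho)&\coloneqq\min\{s: \Tr_A[P^\rho]\leq 2^s I_B\},
\label{eq:hmax}
\end{align}
where $s$ and $t$ range over the reals. The first set is nonempty because the support of $\rho_{AB}$ lies in that of $I_A\otimes\rho_B$. The first quantity is the min-entropy used in~\cite{GWBG24}. The second is the order-zero max-entropy, which differs from the fidelity-based one of~\cite{KRS09}. We need nothing about either beyond its definition.

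\begin{theorem}[{\cite[Theorem~1]{GWBG24}}]
\label{thm:main}
Every normalized conditional entropy $\Hb$ satisfies
\begin{equation}
\Hb(A|B)_\rho\geq H_{\min}(A|B)_\rho
\end{equation}
for all states $\rho_{AB}$. If $\rho_{AB}$ is, up to local isometries, a maximally entangled state of Schmidt rank $k$, then both sides equal $-\log_2 k$.
\end{theorem}

We obtain it from the following comparison, proved in Appendix~\ref{app:proof}.

\begin{theorem}
\label{thm:compare}
Let $\Hb$ be a normalized conditional entropy. For all states $\rho_{AB}$ and $\sigma_{A'B'}$,
\begin{equation}
\Hb(\rho)-H_{\max}(\rho)\leq\Hb(\sigma)-H_{\min}(\sigma).
\label{eq:compare}
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All three functions in~\eqref{eq:compare} equal one on $\ub$. Taking first $\rho=\ub$ and then $\sigma=\ub$ shows that, on every state,
\begin{equation}
H_{\min}\leq\Hb\leq H_{\max}.
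\label{eq:sandwich}
\end{equation}
Now let $\rho_{AB}$ be maximally entangled up to local isometries. Then $\rho_{AB}$ is pure and $\rho_B=\Pi_B/k$ for a projection $\Pi_B$. Since $\Tr_A[P^\rho]=\Pi_B/k$, we have $H_{\max}(\rho)=-\log_2k$. Since $\rho_{AB}\leq I_A\otimes\Pi_B=kI_A\otimes\rho_B$, we have $H_{\min}(\rho)\geq-\log_2k$. Hence all terms of~\eqref{eq:sandwich} equal $-\log_2k$.
\end{proof}

The bounds in~\eqref{eq:sandwich} also meet when $|B|=1$ and $\rho_A$ is uniform on a subspace of dimension $d$. This recovers the value $\log_2d$ for such states, and the value zero for pure states of $A$.

\section{Conclusion}

The minimality of the conditional min-entropy and the negativity of every normalized conditional entropy both follow from one physical process. It performs a test that the input passes with certainty, prepares the target if the test is passed, and otherwise prepares whatever state restores conditional uniformity. Applying this process to many copies, with uniform qubits to balance the two sides, gives~\eqref{eq:compare}.

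Appendix~\ref{app:variants} shows that the same argument covers the subclass of conditional entropies considered in~\cite[Appendix~E]{GWBG24}. It also shows how little additivity is needed for negativity alone, and explains why the remaining steps are there.

\appendix

\section{Proof of Theorem~\ref{thm:compare}}
\label{app:proof}

We first construct the channel. The number $c$ below need not be an integer, and it may be less than one.

\begin{lemma}
\label{lem:channel}
Let $\rho_{AB}$ and $\sigma_{A'B'}$ be states such that, for some real $c>0$,
\begin{equation}
\Tr_A[P^\rho]\leq cI_B,\qquad c\,\sigma_{A'B'}\leq I_{A'}\otimes\sigma_{B'}.
\label{eq:hyp}
\end{equation}
Then $\rho\succ\sigma$.
\end{lemma}

\begin{proof}
Let $A''\coloneqq A\oplus C$ with $|C|\geq\max\{c,|A'|\}$, and regard both $A$ and $A'$ as subspaces of $A''$. Then $d\coloneqq|A''|>c$. Use the slack in the two inequalities~\eqref{eq:hyp} to define
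\begin{align}
T_{A''B}&\coloneqq P^\rho\oplus\Big(\frac{I_C}{|C|}\otimes\big(cI_B-\Tr_A[P^\rho]\big)\Big),\\
\tau_{A''B'}&\coloneqq\frac{I_{A''}\otimes\sigma_{B'}-c\,\sigma}{d-c}.
\label{eq:tau}
\end{align}
The first inequality and $|C|\geq c$ give $0\leq T\leq I$, and the second gives $\tau\geq0$. By construction,
\begin{equation}
\Tr_{A''}[T]=cI_B,\qquad\Tr_{A''}[\tau]=\sigma_{B'}.
\label{eq:marginals}
\end{equation}
In particular, $\tau$ is a state, and so
\begin{equation}
\mathcal{N}(X)\coloneqq\Tr[TX]\,\sigma+\Tr[(I-T)X]\,\tau
\label{eq:channel}
\end{equation}
is a channel from $A''B$ to $A''B'$. It takes $\rho$ to $\sigma$ because $\Tr[T\rho]=1$.

By~\eqref{eq:marginals}, we have $\Tr_{A''}[\mathcal{N}(X)]=\Tr[X]\,\sigma_{B'}$. Applying a channel to $X$ first does not change this, so $\mathcal{N}$ is semi-causal. Again by~\eqref{eq:marginals}, every state $\beta_B$ satisfies
\begin{equation}
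\mathcal{N}(I_{A''}\otimes\beta_B)=c\,\sigma+(d-c)\tau=I_{A''}\otimes\sigma_{B'},
\label{eq:unital}
\end{equation}
so $\mathcal{N}$ is conditionally unital.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Set $s\coloneqq H_{\max}(\rho)$ and $t\coloneqq H_{\min}(\sigma)$, so that
\begin{equation}
\Tr_A[P^\rho]\leq2^sI_B,\qquad 2^t\sigma\leq I_{A'}\otimes\sigma_{B'}.
\label{eq:st}
\end{equation}
Take any rational $r\geq s-t$, and write $r=(b-a)/n$ with positive integers $a$, $b$, $n$. Then $c\coloneqq2^{ns+a}\leq2^{nt+b}$. Since $0\leq X\leq Y$ implies $X^{\otimes n}\leq Y^{\otimes n}$, we obtain
\begin{gather}
2^a\big(\Tr_A[P^\rho]\big)^{\otimes n}\leq cI,\\
c\,\sigma^{\otimes n}\otimes\ub^{\otimes b}\leq(2^t\sigma)^{\otimes n}\otimes I\leq I\otimes\sigma_{B'}^{\otimes n},
\end{gather}
where the last identity operator acts on all of Alice's systems. These are the hypotheses~\eqref{eq:hyp} for the relation
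\begin{equation}
\rho^{\otimes n}\otimes\ub^{\otimes a}\succ\sigma^{\otimes n}\otimes\ub^{\otimes b}.
\end{equation}
Monotonicity, additivity, and normalization now give
\begin{equation}
n\Hb(\rho)+a\leq n\Hb(\sigma)+b,
\end{equation}
that is, $\Hb(\rho)-\Hb(\sigma)\leq r$. Letting $r$ decrease to $s-t$ proves~\eqref{eq:compare}.
\end{proof}

\section{Variations on the postulates}
\label{app:variants}

Nothing in this appendix is needed for Theorems~\ref{thm:main} and~\ref{thm:compare}.

\subsection{Normalization}
\label{app:norm}

Suppose that $\Hb$ is monotone and additive, and that $\Hb(\omega_A)\neq0$ for some state with a trivial conditioning system. Lemma~\ref{lem:channel} with $c=2$ gives $\ub\succ\omega\otimes\ub$, so that $\Hb(\omega)>0$. For a positive integer $m$ with $2^m\geq|A|$, the lemma with $c=2^m$ gives $\omega\succ\ub^{\otimes m}$, so that $\Hb(\omega)\leq m\Hb(\ub)$. Hence $\Hb(\ub)>0$, and $\Hb/\Hb(\ub)$ is a normalized conditional entropy.

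\subsection{A subclass of conditional entropies}

Suppose that a normalized conditional entropy $\Hb$ is monotone under all conditionally unital channels, semi-causal or not. Define
\begin{equation}
H^\uparrow_{\min}(\rho)\coloneqq\sup_{t,\,\omega_B}\{t:2^t\rho_{AB}\leq I_A\otimes\omega_B\},
\end{equation}
where $\omega_B$ ranges over states. In~\eqref{eq:hyp}, \eqref{eq:tau}, and~\eqref{eq:unital}, replace the marginal $\sigma_{B'}$ by an arbitrary state $\omega_{B'}$. Then $\tau$ is still a state and $\mathcal{N}$ is still conditionally unital. The proof of Theorem~\ref{thm:compare} therefore applies to every $t$ and $\omega_{B'}$ with $2^t\sigma\leq I_{A'}\otimes\omega_{B'}$, and it yields
\begin{equation}
\Hb\geq H^\uparrow_{\min}\geq H_{\min}.
\end{equation}
By Theorem~\ref{thm:main}, all three agree on maximally entangled states. This is the companion theorem of~\cite[Appendix~E]{GWBG24}.

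\subsection{Additivity for a single qubit}

Let $F$ be monotone under conditional majorization, with $F(\ub)=1$ and $F(\rho\otimes\ub)=F(\rho)+1$ for all $\rho$. The integers $s=\lceil H_{\max}(\rho)\rceil$ and $t=\lfloor H_{\min}(\sigma)\rfloor$ satisfy~\eqref{eq:st}, so the proof of Theorem~\ref{thm:compare} runs with $r=s-t$ and $n=1$. Putting $\ub$ on either side gives
\begin{equation}
\lfloor H_{\min}\rfloor\leq F\leq\lceil H_{\max}\rceil.
\end{equation}
Thus $F$ is already negative on maximally entangled states of Schmidt rank $k\geq2$, and it equals $-1$ for $k=2$.

\subsection{Role of the remaining steps}

Here we use the facts that $H_{\min}$ and the von Neumann conditional entropy $H(A|B)$ satisfy the postulates~\cite[Theorem~2]{GWBG24}.

The function $\lfloor H_{\min}\rfloor$ meets the assumptions on $F$ above, yet it is smaller than $H_{\min}$ on some states. A proof of Theorem~\ref{thm:main} must therefore use additivity for more than adjoining uniform qubits. The tensor powers in Appendix~\ref{app:proof} are our only such use.

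Next, the functions $H(A)$ and $2H(A|B)-H(A)$ are additive and normalized. The first is monotone under conditionally mixing channels whose input $B$ is trivial, since these induce unital channels on Alice's system. The second is monotone under those whose output $B'$ is trivial, since it never exceeds $H(A|B)$ and agrees with it when the conditioning system is trivial. On a maximally entangled state of Schmidt rank $k\geq2$, they take the values $\log_2k$ and $-3\log_2k$, respectively, so each violates the conclusion of Theorem~\ref{thm:main}. Any proof must therefore use a channel that takes an input from Bob and a channel that gives him an output. The channel~\eqref{eq:channel} does both.

\end{document}
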